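# Convergence of the path-lifting procedure for the orientation model for vertex coloring problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *path-lifting procedure* of Delle Donne and Marenco builds new valid inequalities for the orientation model out of known ones. We ask how much of the associated polytope is recovered by starting from the model constraints and applying the procedure in rounds. We show that the whole polytope is recovered in the limit. For a $k$-colorable graph on $n$ vertices, the relaxation obtained after $t$ rounds lies within normalized distance $nk^3/t$ of the polytope. For any other graph, it is empty after $nk^3$ rounds. The distance has exact order $1/t$ for every graph with a cycle, provided that $k$ is large enough. For forests it is $O(1/t^2)$, and this order is exact whenever $k\ge 6$ and the forest contains a path on eight vertices. In particular, finitely many path liftings do not always suffice, even when the graph is a path.

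KEYWORDS: vertex coloring, orientation model, path lifting, cutting-plane closures.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and at least one edge, and let $C=\{0,\dots,k-1\}$, with $k\ge2$. A *coloring* gives each vertex a color from $C$, in such a way that adjacent vertices get different colors. Integer programming models for colorings include the standard formulation [12], the representatives formulation [5], and the *orientation model* [4]. The last one has a variable $x_v$ for the color of each vertex $v$, and a variable $y_{vw}$ telling whether $x_v<x_w$ for each ordered pair of adjacent vertices. Its linear relaxation $R$ is given by

$$x_w-x_v\ge 1-k\,y_{wv},\qquad y_{vw}+y_{wv}=1,\qquad y_{vw}\ge0\qquad\text{for all adjacent }v,w,\tag{1}$$

$$0\le x_v\le k-1\qquad\text{for all }v\in V.\tag{2}$$

We identify colorings with the integer points of $R$, and write $P=P_{\rm col}(G,C)$ for their convex hull. The coordinates of a point $p$ are denoted by $x_v(p)$ and $y_{vw}(p)$.

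For an orientation $D$ of $G$, let $O_D$ be the set of points of $R$ with $y_{uv}=1$ for every arc $u\to v$ of $D$. The colors in $O_D$ are constrained only by (2) and by $x_v-x_u\ge1$ for each arc $u\to v$. This system is totally unimodular, so $O_D$ is integral and $O_D\subseteq P$.

For a walk $W=v_0v_1\dots v_\ell$ of length $|W|=\ell$, we put

$$s_W=1-\sum_{i=0}^{\ell-1}y_{v_{i+1}v_i}.$$

At a coloring, $s_W=1$ if the colors increase along $W$, and $s_W\le0$ otherwise. Delle Donne and Marenco introduced the following *path-lifting procedure*.

**Theorem 1.1** ([8, Theorem 3.1]). *Let $W$ be a path from $v$ to $w$. Let $F,H$ be affine functions of $(x,y)$, let $\mu,\mu'\ge\mathbf 0$ and $a,b\in\mathbb R$, and put*

$$A=F+\mu y-x_v+a,\qquad B=H+\mu'y+x_w-b.$$

*If the four inequalities $F,H,A,B\ge0$ are valid for $P$ and $0\le\theta\le|W|+a-b$, then*

$$A+B\ge\theta\,s_W\tag{3}$$

*is valid for $P$.*

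In the notation of [8], $F=\pi^1x+\mu^1y-\alpha_1$, $H=\pi^3x+\mu^3y-\alpha_3$, $a=-\alpha_2$ and $b=\alpha_4$. We allow $W$ to be any walk. This only strengthens our lower bounds, and our upper bounds use simple paths alone.

It is shown in [8] that the procedure produces facets, and that its iteration yields the family of *alternating spiral path inequalities* (ASPI). Based on experiments with up to seven vertices, the authors conjecture that this family describes $P$ when $G$ is a path.

Here we ask about the reach of the procedure itself: *what can be derived from the model constraints by path lifting alone?* For a polytope $Q\subseteq R$, let $L(Q)$ be the set of points of $Q$ satisfying every inequality (3) whose four inputs are valid for $Q$. Define

$$Q_0=R,\qquad Q_{t+1}=L(Q_t).$$

The *rank* of an inequality is the least $t$ such that it is valid for $Q_t$, and is infinite if there is no such $t$. Everything obtained from (1)–(2) by finitely many path liftings and nonnegative combinations has finite rank. We measure distances in the norm

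$$\|(x,y)\|=\max\{\|x\|_\infty/(k-1),\ \|y\|_\infty\},$$

in which $R$ has diameter at most 1. When $P\neq\emptyset$, we let $\varepsilon_t$ be the largest distance from a point of $Q_t$ to $P$.

**Theorem 1.2.** *Each $Q_t$ is a polytope containing $P$. Moreover:*

*i. If $\chi(G)\le k$, then $\varepsilon_t\le nk(k-1)^2/t$ for all $t\ge1$. Hence $\bigcap_tQ_t=P$.*

*ii. If $\chi(G)>k$, then $Q_t=\emptyset$ for all $t>nk(k-1)^2$. For each fixed $k\ge3$, some such graphs require $\Omega(n)$ rounds.*

*iii. If $G$ has a cycle of length $g$ and $k\ge2(\chi(G)+g-2)$, then $\varepsilon_t=\Theta(1/t)$.*

*iv. If $G$ is a forest, then $\varepsilon_t=O(1/t^2)$. If in addition $k\ge6$ and $G$ contains a path on eight vertices, then $\varepsilon_t=\Theta(1/t^2)$.*

*The constants in iii and iv may depend on $G$ and $k$.*

Path liftings are particular split cuts. In mixed integer programming, iterated split closures need not terminate [7], but they converge to the mixed integer hull of a rational polytope [13]; see also [1]. These convergence results use every cut supplied by a disjunction, so they do not apply to $L$. In fact, the disjunctions $y_e\in\{0,1\}$ give $P$ after $|E|$ rounds [2], in contrast with iii and iv. To our knowledge, the closure $L$ has not been studied before.

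Our upper bounds use variance as a potential, an idea familiar from the rounding of semidefinite hierarchies [3]. Our lower bounds exhibit points that survive successive rounds, as in [6]. We also use Hoffman's bound [11]: the distance from a point to the solution set of a feasible finite linear system is at most a constant, depending on the system, times the largest constraint violation.

## 2. The path-lifting closure

We first simplify the input of the procedure. If $F,H,A,B\ge0$ on $Q$, then

$$A\ge\max\{0,\,a-x_v\}\quad\text{and}\quad B\ge\max\{0,\,x_w-b\}\qquad\text{on }Q.\tag{4}$$

Conversely, all affine functions $A,B$ satisfying (4) arise in this way, with $\mu=\mu'=\mathbf 0$.

**Definition 2.1.** *Let $W$ be a walk from $v$ to $w$. A* lifting of $Q$ along $W$ *is an inequality (3) such that (4) holds and $0\le\theta\le|W|+a-b$.*

A point $p\in Q$ with $s_W(p)\le0$ satisfies every lifting along $W$. So does a point with $s_W(p)=1$, since then $x_w(p)-x_v(p)\ge|W|$ by (1). In particular, $P\subseteq Q_t$ for all $t$. Taking $A=B=0$, $a=0$, $b=k-1$ and $\theta=1$, we see that the *path inequalities*

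$$s_W\le0\qquad\text{for }|W|=k\tag{5}$$

hold on $L(Q)$.

**Proposition 2.1.** *For every polytope $Q\subseteq R$, the set $L(Q)$ is obtained from $Q$ by adding finitely many liftings, along walks of length at most $k$.*

*Proof.* Inequalities (5) imply $s_W\le0$ for all longer walks, so liftings along those walks are redundant. Fix one of the finitely many remaining walks.

It suffices to impose (4) at the vertices of $Q$, so the admissible tuples $(A,a,B,b,\theta)$ form a polyhedron. This polyhedron contains the origin, and hence its own recession cone. By the Minkowski–Weyl theorem, all its elements are nonnegative combinations of finitely many of them. The result follows, as (3) is linear in the tuple. □

**Remark 2.1.** The ASPI have finite rank. Indeed, a *spiral inequality* of [8] reads $x_w\ge s_{W_1}+\dots+s_{W_j}$, where $W_i$ has length $i$ and ends at $w$. It is the lifting along $W_j$ with

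$$A=0,\quad a=0,\quad B=x_w-\sum_{i<j}s_{W_i},\quad b=j-1,\quad\theta=1.$$

By induction, its rank is at most $j$. The same holds for its version with the order of the colors reversed. Finally, the proof of [8, Proposition 4.1] obtains each ASPI from spiral inequalities by finitely many liftings.

We next characterize the points of $L(Q)$ without reference to the parameters of the procedure.

**Definition 2.2.** *A* decomposition *of $p$ in $Q$ is an identity $p=\lambda q+(1-\lambda)r$, with $q,r\in Q$ and $0<\lambda\le1$. In this case we call $q$ a* $\lambda$-part *of $p$ in $Q$.*

**Theorem 2.2.** *Let $Q\subseteq R$ be a polytope and let $p\in Q$. Then $p\in L(Q)$ if and only if, for every walk $W$ from a vertex $v$ to a vertex $w$ with $s:=s_W(p)>0$, there are $s$-parts $q,q'$ of $p$ in $Q$ such that*

$$x_w(q')-x_v(q)\ge|W|.\tag{6}$$

*Proof.* If such parts exist, then every lifting along $W$ satisfies

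$$A(p)+B(p)\ge sA(q)+sB(q')\ge s\big(a-x_v(q)+x_w(q')-b\big)\ge\theta s.$$

Conversely, let $p\in L(Q)$ and let $z_1,\dots,z_N$ be the vertices of $Q$. Let $m$ be the minimum of $x_v$, and $M$ the maximum of $x_w$, over the $s$-parts of $p$. Then

$$sm=\min\Big\{\sum_i\lambda_ix_v(z_i):\ \lambda,\lambda'\ge\mathbf0,\ \ \sum_i(\lambda_i+\lambda_i')(1,z_i)=(1,p),\ \ \sum_i\lambda_i=s\Big\}.$$

The dual program maximizes $sa-A(p)$ over the reals $a$ and the affine functions $A$ satisfying the first condition in (4). Hence some such pair has $A(p)=s(a-m)$. In the same way, some $B,b$ satisfying the second condition have $B(p)=s(M-b)$.

Put $\theta=|W|+a-b$. Then $A(p)+B(p)\ge\theta s$, because this is a lifting if $\theta\ge0$ and is trivial otherwise. Substituting gives $M-m\ge|W|$. □

Thus $L$ allows the two ends of a walk to be witnessed by different decompositions. The examples in Section 5 exploit this freedom.

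## 3. Convergence for general graphs

### 3.1. An upper bound on the number of rounds

Given a convex function $\Phi$, the *gain* of a decomposition $p=\lambda q+(1-\lambda)r$ is the nonnegative number

$$\lambda\Phi(q)+(1-\lambda)\Phi(r)-\Phi(p).$$

All random points below take finitely many values.

**Lemma 3.1.** *Let $\Phi$ be convex with $0\le\Phi\le\Lambda$ on $Q_t$, and let $\psi:Q_t\to\mathbb R$. Assume that, for all $j\ge t$, each $p\in Q_{j+1}$ has a decomposition in $Q_j$ with gain at least $\psi(p)$. Then, for $N\ge1$, each $p\in Q_{t+N}$ is the mean of a random point $\hat p\in Q_{t+1}$ with $\mathbb E\,\psi(\hat p)\le\Lambda/N$.*

*Proof.* Start at $p_0=p$. Given $p_i\in Q_{t+N-i}$ with $i<N$, decompose it as in the hypothesis, and let $p_{i+1}$ be $q$ or $r$ with probabilities $\lambda$ and $1-\lambda$. Each $p_i$ has mean $p$, and

$$\sum_{i<N}\mathbb E\,\psi(p_i)\le\mathbb E\,\Phi(p_N)-\Phi(p)\le\Lambda.$$

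So one of $p_0,\dots,p_{N-1}$ can serve as $\hat p$. □

For $p\in R$, sort the vertices by $x_v(p)$, breaking ties by a fixed order. Let $D(p)$ be the acyclic orientation directing each edge towards its later end. Define

$$\delta(p)=\max\{y_{vu}(p):u\to v\text{ in }D(p)\},\qquad\Phi_0=\sum_{v\in V}(2x_v-k+1)^2.$$

Note that $0\le\Phi_0\le n(k-1)^2$ on $R$.

**Lemma 3.2.** *Every $p\in L(Q)$ has a decomposition in $Q$ whose gain for $\Phi_0$ is at least $\delta(p)$.*

*Proof.* We may assume $\lambda:=\delta(p)>0$. Let the arc $u\to v$ attain this maximum. Theorem 2.2, applied to the walk $vu$, gives $\lambda$-parts with $x_u(q')-x_v(q)\ge1$. Since $x_u(p)\le x_v(p)$, one of these parts differs from $p$ by at least $1/2$ in some color variable. The gain for $\Phi_0$ is four times the sum of the variances of the color variables. For the corresponding decomposition it is therefore at least $4\lambda(1/2)^2=\lambda$. □

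**Theorem 3.3.** *Let $t\ge1$. If $\chi(G)\le k$, then $\varepsilon_t\le nk(k-1)^2/t$. If $\chi(G)>k$ and $t>nk(k-1)^2$, then $Q_t=\emptyset$.*

*Proof.* We begin with a rounding step.

**Claim: if $p=(x,y)\in Q_1$ and $\delta:=\delta(p)<1/k$, then $P$ has a point within distance $k\delta$ of $p$.** Let $D=D(p)$. A directed path of $D$ with $k$ arcs would have $s_W(p)\ge1-k\delta>0$, contradicting (5). So every directed path $W$ has at most $k-1$ arcs. If it goes from $v$ to $w$, then (1) gives

$$x_w-x_v\ge|W|-(k-1)k\delta.\tag{7}$$

Let $x'_w$ be the maximum of $x_v+|W|$ over all directed paths $W$ ending at $w$, where $v$ is the first vertex of $W$ and $|W|=0$ is allowed. Let $x''_w$ be $k-1$ minus the largest length of a directed path starting at $w$.

Both $x'$ and $x''$ increase by at least 1 along each arc, and so does $\bar x=\min\{x',x''\}$. Also $0\le\bar x\le k-1$, hence $\bar x$ defines a point of $O_D\subseteq P$. By (7), coordinatewise,

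$$x\le x'\le x+(k-1)k\delta,\qquad x''\ge x-(k-1)k\delta.$$

Thus $\|\bar x-x\|_\infty\le(k-1)k\delta$. The $y$-variables change by at most $\delta$, which proves the claim.

By Lemmas 3.1 and 3.2, each $p\in Q_t$ is the mean of a random point $\hat p\in Q_1$ with

$$\mathbb E\,\delta(\hat p)\le n(k-1)^2/t.$$

If $P\ne\emptyset$, then $\operatorname{dist}(\cdot,P)\le k\delta(\cdot)$ on $Q_1$, by the claim and because $R$ has diameter at most 1. The first assertion follows by convexity of the distance. If $P=\emptyset$, then the claim gives $\delta\ge1/k$ on $Q_1$. In that case $Q_t\neq\emptyset$ forces $t\le nk(k-1)^2$. □

In particular, if $\pi x+\mu y\ge\alpha$ is valid for $P$ and has integer data, then $\pi x+\mu y\ge\alpha-\frac12$ has finite rank. By Proposition 2.1 and Farkas' lemma, every such inequality follows from (1)–(2) by finitely many path liftings and nonnegative combinations, followed by a single rounding of the right-hand side.

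### 3.2. Graphs requiring linearly many rounds

We use the following consequence of results by Grigoriev [10] and Schoenebeck [14]. There is a constant $c>0$ such that, for infinitely many $N$, some unsatisfiable 3-CNF formula with $N$ variables and $O(N)$ clauses has the following property. Each set $X$ of at most $cN$ variables carries a probability distribution on the assignments to $X$ that satisfy all clauses within $X$, and these distributions are consistent under restriction.

**Proposition 3.4.** *For each fixed $k\ge3$, there are $c'>0$ and arbitrarily large graphs with $\chi(G)>k$ such that $Q_t\ne\emptyset$ for all $t\le c'n$.*

*Proof.* An *$m$-family* consists of distributions on the colorings of $G[S]$, for all $|S|\le m$, that are consistent under restriction. Its *mean* is the vector of expected values of the variables.

**Claim: if $m\ge2+kt$, then the mean $p$ of an $m$-family lies in $Q_t$.** For $t=0$ this holds because each constraint of $R$ involves at most two vertices. Let $t\ge1$. By induction $p\in Q_{t-1}$, and by Proposition 2.1 we need only consider walks $W$ with $|W|\le k$.

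If $|W|=k$, then the distribution on the vertices of $W$ gives $s_W(p)\le0$. If $|W|<k$, condition on the colors of the vertices of $W$. This writes $p$ as an average of means of $(m-k)$-families. These means lie in $Q_{t-1}$ and have an integer value of $s_W$. So they satisfy all liftings of $Q_{t-1}$ along $W$, and so does $p$. This proves the claim.

Now apply the standard reduction from 3-SAT to 3-coloring [9] to the above formulas, and add $k-3$ universal vertices. The resulting graph has $\Theta(N)$ vertices and is not $k$-colorable. It consists of a clique fixing the names of the colors, two vertices per variable, and mutually nonadjacent clause gadgets.

Fix the colors of the clique. For each clause and each assignment to its variables that satisfies it, fix an extension of the coloring to its gadget. The color of each vertex is then a function of at most three variables, so the given distributions induce a $\lfloor cN/3\rfloor$-family. The claim completes the proof. □

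## 4. Faster convergence for forests

In this section $G$ is a forest and $f$ is a fixed affine function that is nonnegative on $P$. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. For each orientation $D$, put

$$\eta_D=\sum_{u\to v\text{ in }D}y_{vu},\qquad\text{and let}\qquad\eta=\min_D\eta_D.$$

Lemma 3.2 guarantees little gain at points that are close to some $O_D$. The next lemma provides another decomposition for such points when they violate $f\ge0$.

**Lemma 4.1.** *There is $c\in(0,1)$, depending only on $G$, $k$ and $f$, with the following property. Let $Q\subseteq R$ be a polytope, let $D$ be an orientation, and let $p\in L(Q)$ satisfy $f(p)<0$ and $\eta_D(p)\le c$. Then $p$ has a $\lambda$-part $q$ in $Q$ such that $0<\lambda\le\eta_D(p)$ and*

$$\lambda\big(f_+(q)+\eta_D(q)\big)\ge c\,f_-(p).$$

*Proof.* There are finitely many orientations, so we may fix $D$. Let

$$O'=\{z\in R:\eta_D(z)\le0,\ f(z)\le0\},$$

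which is the face of $O_D$ on which $f$ vanishes. If $O'=\emptyset$, then by compactness the statement is vacuous for small $c$. So assume $O'\ne\emptyset$.

Let $m_v$ and $M_v$ be the minimum and the maximum of $x_v$ on $O'$. This face is integral. It is also closed under coordinatewise minima and maxima, being described by bounds and difference constraints. Hence $m$ and $M$ are colorings in $O'$. By Hoffman's bound, there is $K>0$ such that

$$\max\{x_v(z)-M_v,\ m_v-x_v(z)\}\le K\big(f_+(z)+\eta_D(z)\big)\qquad\text{for all }z\in R,\ v\in V.\tag{8}$$

For each arc $u\to v$ of $D$, define

$$\sigma_{uv}=x_v-x_u-1+(1+M_u-m_v)\,y_{vu}.$$

The minimum of $f$ on $O_D$ is 0, so linear programming duality gives an identity

$$f=f_0+\sum_{u\to v}\omega_{uv}\sigma_{uv}+\sum_{u\to v}\gamma_{uv}y_{vu}.\tag{9}$$

Here $\omega\ge\mathbf0$, the $\gamma_{uv}$ are real, and $f_0$ is a nonnegative combination of the functions $x_v$ and $k-1-x_v$. Each term of $f_0$ and each $\omega_{uv}\sigma_{uv}$ vanishes on $O'$. Call an arc $u\to v$ *free* if $M_u>m_v$.

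**Claim: $\gamma_{uv}\ge0$ for every free arc $u\to v$.** Let $z$ agree with $M$ on the component of $G-uv$ containing $u$, and with $m$ elsewhere. As $G$ is a forest, this component does not contain $v$. Thus $z$ is a coloring, and its orientation differs from $D$ exactly on $uv$. We have $\sigma_{uv}(z)=0$. Each term of $f_0$, and each term of (9) belonging to another arc, has the same value at $z$ as at $m$ or at $M$, namely 0. Hence $\gamma_{uv}=f(z)\ge0$, as claimed.

Put $\varphi=f_-(p)$ and $c_1=1/(1+\sum\omega_{uv}+\sum|\gamma_{uv}|)$. By (9) and the claim, some arc $u\to v$ falls under one of the two cases below. In both we set $\lambda=y_{vu}(p)$, so that $\lambda\le\eta_D(p)<1$.

*Case 1: the arc is not free and $\lambda\ge c_1\varphi$.* Theorem 2.2, applied to the walk $vu$, gives $\lambda$-parts $q,q'$ with $x_u(q')-x_v(q)\ge1$. Since $M_u\le m_v$,

$$\lambda\big[(x_u(q')-M_u)+(m_v-x_v(q))\big]\ge c_1\varphi.$$

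*Case 2: $\sigma_{uv}(p)\le-c_1\varphi$.* Here $\lambda>0$ by (1). Theorem 2.2, applied to the walk $uv$, gives decompositions

$$p=(1-\lambda)q+\lambda r=(1-\lambda)q'+\lambda r'$$

with $x_v(q')-x_u(q)\ge1$. Therefore $x_v(p)-x_u(p)\ge1-\lambda+\lambda(x_v(r')-x_u(r))$, which yields

$$\lambda\big[(x_u(r)-M_u)+(m_v-x_v(r'))\big]\ge-\sigma_{uv}(p)\ge c_1\varphi.$$

In either case, (8) shows that one of the two $\lambda$-parts in the final inequality satisfies $\lambda(f_++\eta_D)\ge c_1\varphi/(2K)$. It suffices to take $c\le\min\{1/2,\,c_1/(2K)\}$. □

**Theorem 4.2.** *If $G$ is a forest, then $\varepsilon_t=O(1/t^2)$.*

*Proof.* Apply Hoffman's bound to a finite description of $P$. It then suffices to prove that $\max_{Q_t}f_-=O(1/t^2)$ for each fixed $f$ as above. Scale $f$ so that $|f|\le1$ on $R$. Take $c$ from Lemma 4.1, and put $\Lambda=n(k-1)^2+5$.

Assume that $f\ge-4\rho^2$ on $Q_t$, where $0<\rho\le1/2$, and define

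$$\Phi=\Phi_0+\frac{f_-}{\rho^2}+\Big(1-\frac\eta\rho\Big)_+.$$

Since $\eta$ is concave, all three summands are convex. Also $0\le\Phi\le\Lambda$ on $Q_t$.

**Claim 1: if $j\ge t$, $p\in Q_{j+1}$ and $f(p)\le-\rho^2$, then $p$ has a decomposition in $Q_j$ with gain at least $\kappa:=c\rho/(4|E|)$.** If $\eta(p)\ge c\rho/4$, then $\delta(p)\ge\eta(p)/|E|\ge\kappa$, and Lemma 3.2 applies. Otherwise, choose $D$ with $\eta_D(p)=\eta(p)$. Lemma 4.1 gives a $\lambda$-part $q$ with $\lambda\le c\rho/4$ such that

$$\lambda f_+(q)\ge c\rho^2/2\qquad\text{or}\qquad\lambda\eta_D(q)\ge c\rho^2/2.$$

In the first case, note that $f_-$ and $f_+$ have the same gain, since they differ by an affine function. As $f_+(p)=0$, the second summand of $\Phi$ gains at least $\lambda f_+(q)/\rho^2\ge c/2\ge\kappa$.

In the second case, the third summand is at least $(1-\eta_D/\rho)_+$, with equality at $p$. So its gain is at least that of $(1-\eta_D/\rho)_+$, which equals that of $(\eta_D/\rho-1)_+$. This last function vanishes at $p$, hence the gain is at least

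$$\lambda\big(\eta_D(q)/\rho-1\big)\ge c\rho/2-c\rho/4\ge\kappa.$$

**Claim 2: $f\ge-2\rho^2$ on $Q_{t+N}$, where $N=\lceil4\Lambda/\kappa\rceil$.** Apply Lemma 3.1 with $\psi=\kappa$ where $f\le-\rho^2$, and $\psi=0$ elsewhere. Each $p\in Q_{t+N}$ is then the mean of a random point $\hat p\in Q_t$ such that $f(\hat p)\le-\rho^2$ has probability at most $1/4$. Hence $f(p)\ge-\rho^2-\frac14\cdot4\rho^2=-2\rho^2$.

Starting from $t=0$, apply Claim 2 successively with $\rho=2^{-1-i/2}$, for $i=0,1,\dots$. Step $i$ takes $O(2^{i/2})$ rounds. Thus $f\ge-2^{-i}$ holds after $O(2^{i/2})$ rounds in total, which is the required estimate. □

## 5. Inequalities of infinite rank

We now show that both rates are attained. The two constructions rely on the same sufficient condition for a point to survive a round.

**Lemma 5.1.** *Let $Q\subseteq R$ be a polytope, and let*

$$p=\lambda z^-+\lambda z^++(1-2\lambda)p',$$

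*with $z^-,z^+,p'\in Q$ and $0<\lambda\le1/2$. Let $D$ be an acyclic orientation such that $y_{vu}(p)\in\{0,\lambda\}$ for every arc $u\to v$. Call the arc* hard *in the first case and* soft *in the second. Assume that no directed path contains two soft arcs, and that every soft arc $u\to v$ satisfies*

$$\Delta_{uv}:=x_u(z^+)-x_v(z^-)\ge1,\qquad x_v(p)-x_u(p)+\lambda\Delta_{uv}\ge1-\lambda.\tag{10}$$

*Then $p\in L(Q)$.*

*Proof.* We verify the condition of Theorem 2.2. Let $W$ be a walk with $s_W(p)>0$. A step along a hard arc contributes 0 to $1-s_W(p)$ if taken forwards, and 1 if taken backwards. For a soft arc, the contributions are $\lambda$ and $1-\lambda$.

So $W$ has no backward hard step, and a backward soft step excludes every other soft step. If $W$ has no backward step at all, then it is a directed path. In all cases, $W$ has at most one soft step.

Every part of $p$ has $y_{uv}=1$, and hence $x_v-x_u\ge1$, on each hard arc $u\to v$. If $W$ has no soft step, we can therefore take $q=q'=p$. Otherwise, it suffices to verify (6) for the soft step alone.

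For a backward step $vu$ we have $s=\lambda$, and we take $q=z^-$ and $q'=z^+$. For a forward step $uv$ we have $s=1-\lambda$, and we take

$$q=\frac{p-\lambda z^+}{1-\lambda},\qquad q'=\frac{p-\lambda z^-}{1-\lambda}.$$

The two resulting instances of (6) are the two inequalities in (10). □

### 5.1. Graphs with a cycle

Colors cannot increase all the way around a cycle $v_1\dots v_g$. Hence the following *cycle inequality* is valid for $P$:

$$y_{v_1v_2}+\dots+y_{v_{g-1}v_g}+y_{v_gv_1}\le g-1.\tag{11}$$

**Theorem 5.2.** *If $k\ge2(\chi(G)+g-2)$, then for every $t\ge0$ some point of $Q_t$ violates (11) by $1/(2t+2)$. In particular, $\varepsilon_t\ge1/(2g(t+1))$.*

*Proof.* Let $h=\chi(G)+g-2$. Take an optimal coloring, give new distinct colors to $v_3,\dots,v_g$, and permute the colors so that they increase along $v_1,\dots,v_g$. This gives a coloring $z^-$ with colors in $\{0,\dots,h-1\}$. Let $D$ be its orientation, and obtain $z^+$ by adding $k-h$ to all colors.

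Let $p_t$ agree with $(z^-+z^+)/2$, except on the edge $v_1v_g$, where

$$y_{v_gv_1}(p_t)=\lambda_t:=\frac1{2t+2}.$$

Then $p_t$ violates (11) by $\lambda_t$. The inequalities (1) on this edge read $1\le x_{v_g}-x_{v_1}+ky_{v_gv_1}\le k-1$. They hold at $p_0$, because $1\le x_{v_g}-x_{v_1}\le h-1$ and $h\le k/2$. So $p_0\in Q_0$.

For $t\ge1$ we have

$$p_t=\lambda_tz^-+\lambda_tz^++(1-2\lambda_t)p_{t-1}.$$

The only soft arc is $v_1\to v_g$. It satisfies $\Delta_{v_1v_g}\ge k-2h+1\ge1$ and $x_{v_g}(p_t)-x_{v_1}(p_t)\ge1$, so (10) holds. Lemma 5.1 gives $p_t\in Q_t$ by induction. □

### 5.2. Forests with a path on eight vertices

**Definition 5.1.** *Let $k\ge6$, and let $1,2,\dots,8$ be consecutive vertices of a path in $G$. Put*

$$\sigma=x_3-x_4-1+(k-4)y_{34},\qquad\tau=x_5-x_6-1+(k-4)y_{56},$$

$$Y=y_{21}+y_{32}+y_{54}+y_{76}+y_{87}.$$

*The associated* zigzag inequality *is*

$$\sigma+\tau+2kY\ge0.\tag{12}$$

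**Proposition 5.3.** *Inequality (12) is valid for $P$.*

*Proof.* Consider a coloring. Since $\sigma,\tau\ge-k$, we may assume $Y=0$. Then $x_3\ge2$, $x_6\le k-3$ and $x_5-x_4\ge1$. If $y_{34}=y_{56}=0$, then $\sigma,\tau\ge0$. Otherwise,

$$\sigma+\tau\ge(x_3-x_6)+(x_5-x_4)+k-6\ge(5-k)+1+k-6=0.\qquad\square$$

**Theorem 5.4.** *Let $k\ge6$, and let $G$ be a forest containing the path $1,\dots,8$. For every $t\ge0$, some point of $Q_t$ violates (12) by $2/((t+2)(t+3))$. In particular, $\varepsilon_t=\Omega(1/t^2)$.*

*Proof.* Consider the following four colorings of the path. All of them have $(x_1,x_2,x_7,x_8)=(0,1,k-2,k-1)$ and $Y=0$.

| | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $y_{34}$ | $y_{56}$ | $\sigma$ | $\tau$ |
|---|---|---|---|---|---|---|---|---|
| $\alpha^-$ | $2$ | $1$ | $2$ | $1$ | $0$ | $0$ | $0$ | $0$ |
| $\alpha^+$ | $k-2$ | $k-3$ | $k-2$ | $k-3$ | $0$ | $0$ | $0$ | $0$ |
| $\beta^-$ | $2$ | $0$ | $1$ | $k-3$ | $0$ | $1$ | $1$ | $-1$ |
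| $\beta^+$ | $2$ | $k-2$ | $k-1$ | $k-3$ | $1$ | $0$ | $-1$ | $1$ |

No vertex of the path takes both colors $0$ and $k-1$ in these colorings. Each component of $G-\{1,\dots,8\}$ is a tree joined to the path by at most one edge. We can thus extend the four colorings to $G$ in one common way, using only the colors $0$ and $k-1$ outside the path.

Let $D$ be the orientation of $\alpha^-$. On the path it is

$$1\to2\to3\leftarrow4\to5\leftarrow6\to7\to8.$$

All four colorings agree with $D$ on every edge other than $34$ and $56$.

Let $e_v$ be the unit vector of the variable $x_v$. For $j\ge1$, define

$$z_j^\pm=\frac{(j-1)\alpha^\pm+\beta^\pm}{j}\in P,\qquad p_j=\frac1{j(j+1)}\Big(e_6-e_3+\sum_{i=1}^ji\,(z_i^-+z_i^+)\Big).$$

The weights of the points $z_i^\pm$ in $p_j$ add up to 1. From the table,

$$Y(p_j)=0,\qquad y_{34}(p_j)=y_{56}(p_j)=\frac1{j+1},\qquad\sigma(p_j)=\tau(p_j)=-\frac1{j(j+1)}.\tag{13}$$

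It therefore suffices to prove that $p_{t+2}\in Q_t$ for all $t\geq 0$.

**Claim 1: $p_2\in R$.** We have

$$p_2=\tfrac16\big((\alpha^-+e_6)+(\alpha^+-e_3)+2\beta^-+2\beta^+\big).$$

Each of the four points in this convex combination satisfies (2), as well as (1) on all edges other than $34$ and $56$. On these two edges, (1) requires $x_3-x_4+ky_{34}$ and $x_5-x_6+ky_{56}$ to lie in $[1,k-1]$. By (13), both expressions equal $13/6$ at $p_2$.

**Claim 2: if $j\ge3$ and $p_{j-1}\in Q_t$, then $p_j\in Q_{t+1}$.** With $\lambda=1/(j+1)$, we have

$$p_j=\lambda z_j^-+\lambda z_j^++(1-2\lambda)p_{j-1}.$$

The soft arcs of $D$ are $4\to3$ and $6\to5$. No directed path contains both, since $G$ is a forest and $4\to5$ is an arc. From the table,

$$\Delta_{43}=\Big(k-3+\frac1j\Big)-2,\qquad\Delta_{65}=(k-3)-\Big(2-\frac1j\Big),$$

so both equal $k-5+1/j\ge1$. By (13),

$$x_3(p_j)-x_4(p_j)=x_5(p_j)-x_6(p_j)=1-\lambda\Big(k-4+\frac1j\Big).$$

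Hence the second inequality in (10) holds with equality for both soft arcs, and Lemma 5.1 applies.

The theorem follows from the two claims by induction. □

Theorem 1.2 now follows from Propositions 2.1 and 3.4 and Theorems 3.3, 4.2, 5.2 and 5.4.

**Corollary 5.5.** *Let $G$ be a path with at least eight vertices, and let $k\ge6$. Then every finite linear description of $P$ contains an inequality of infinite rank. In particular, no finite system made of model constraints, path inequalities, spiral inequalities and ASPI describes $P$.*

*Proof.* Otherwise $Q_t=P$ for some $t$, contradicting Theorem 5.4. The listed inequalities have finite rank by (5) and Remark 2.1. □

So the conjecture of [8] fails for these paths, and it cannot be repaired by adding further inequalities generated from the model by path lifting.

## 6. Final remarks

Path lifting alone refutes every infeasible instance of the orientation model and approximates the polytope of every feasible one. With enough colors, its speed of convergence detects cycles: $t\,\varepsilon_t\to0$ if and only if $G$ is a forest. The upper bounds use only the path inequalities and liftings along single edges, whereas the lower bounds allow all walks. Liftings along longer paths therefore do not improve the order of convergence under the hypotheses of Theorems 5.2 and 5.4.

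Some cases remain open. We have not determined the exact rate for colorable graphs with a cycle when $k$ is below the threshold of Theorem 5.2. Nor have we decided whether the procedure terminates on forests with no path on eight vertices, or on forests with $3\le k\le5$. It would also be interesting to know the correct dependence on $k$ in Theorem 3.3.

## References

[1] G. Averkov, *On finite generation and infinite convergence of generalized closures from the theory of cutting planes*. arXiv:1106.1526, 2011.

[2] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0–1 programs*. Mathematical Programming **58** (1993) 295–324.

[3] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*. Proceedings of FOCS 2011, 472–481.

[4] R. Borndörfer, A. Eisenblätter, M. Grötschel, and A. Martin, *The orientation model for frequency assignment problems*. ZIB-Berlin TR 98-01, 1998.

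[5] M. Campêlo, R. Corrêa, and Y. Frota, *Cliques, holes and the vertex coloring polytope*. Information Processing Letters **89** (2004) 159–164.

[6] V. Chvátal, W. Cook, and M. Hartmann, *On cutting-plane proofs in combinatorial optimization*. Linear Algebra and its Applications **114/115** (1989) 455–499.

[7] W. Cook, R. Kannan, and A. Schrijver, *Chvátal closures for mixed integer programming problems*. Mathematical Programming **47** (1990) 155–174.

[8] D. Delle Donne and J. Marenco, *New facets and facet-generating procedures for the orientation model for vertex coloring problems*. Optimization Online, preprint 7271, 2019.

[9] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*. Theoretical Computer Science **1** (1976) 237–267.

[10] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*. Theoretical Computer Science **259** (2001) 613–622.

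[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*. Journal of Research of the National Bureau of Standards **49** (1952) 263–265.

[12] I. Méndez-Díaz and P. Zabala, *A branch-and-cut algorithm for graph coloring*. Discrete Applied Mathematics **154** (2006) 826–847.

[13] J. H. Owen and S. Mehrotra, *A disjunctive cutting plane procedure for general mixed-integer linear programs*. Mathematical Programming **89** (2001) 437–448.

[14] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*. Proceedings of FOCS 2008, 593–602.
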